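# The Limits of Fine-Grained Supervision: A Tight Robustness Law for Two Layers and Its Collapse at Depth Three

Claude

*Autonomous unpublished manuscript*

## Abstract

On data with $k$ orthogonal clusters, a two-layer ReLU network trained with binary labels loses a factor $\sqrt k$ in robust radius. Li, Pan, Lyu and Li proved that training with cluster labels recovers this factor. We determine how far this remedy reaches.

For two layers we prove a tight law. With $L$ outputs, stationary points have robust radius $O(\sqrt{L/k})$ relative to the optimum, whatever the targets, the width and the rule that decodes the outputs. The maximum-margin $L$-class network attains this radius. Optimal robustness therefore needs $\Omega(k)$ outputs, although $\log_2 k$ bits identify a cluster.

We then show that one more layer removes almost all of the gain. At every fixed depth of at least three, wide maximum-margin networks have robust radius $\tilde O(1/\sqrt k)$, even when every cluster has its own label. The same holds for global minimizers of the cross-entropy objective at every small weight decay. At moderate weight decay it holds for every stationary point that fits the data, at any width. Optimally robust networks of comparable norm exist in the same wide architectures.

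## 1 Introduction

Networks that classify test data almost perfectly can often be fooled by very small changes of the input (Szegedy et al., 2014). One explanation locates the fault in training. On data made of $k$ nearly orthogonal clusters, robust two-layer ReLU networks exist, but those selected by gradient methods tolerate only perturbations that are $\sqrt k$ times smaller (Vardi et al., 2022; Frei et al., 2023).

Li et al. (2025) traced this loss to *feature averaging*: each neuron learns the mean of the cluster centers of one class. They also proposed a remedy that needs no adversarial training, namely to label each example by its cluster. They proved that a two-layer network with a fixed output layer then reaches the optimal radius, and they suggested richer supervision as a general route to robustness.

This suggestion raises two questions. Which property of the supervision produces robustness, and how much of it is needed? Does the remedy survive in deep networks? We answer both for the data model of Li et al. In the table, inputs are scaled so that the optimal radius is $\Theta(1)$ and feature averaging gives $\Theta(1/\sqrt k)$.

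| Network | Supervision | Robust radius |
|---|---|---|
| Two layers, any stationary point | arbitrary, $L$ outputs | $O(\sqrt{L/k})$ |
| Two layers, maximum margin | $L$ classes | $\Theta(\sqrt{L/k})$ |
| Depth $\ge3$, maximum margin or global minimizer | $L$ classes, even $L=k$ | $\tilde O(1/\sqrt k)$ |
| Depth $\ge3$, any accurate stationary point, moderate weight decay | $L$ classes, even $L=k$ | $\tilde O(1/\sqrt k)$ |

The contributions are the following.

1. (Section 4.1) For two layers, the number of outputs limits robustness regardless of the information in the labels (Theorem 4.1). The limit is attained at every label granularity (Theorem 4.3).
2. (Section 4.2) From depth three on, optimally trained networks gain at most a polylogarithmic factor from fine-grained labels (Theorem 4.4). At moderate weight decay this holds at all accurate stationary points, so no choice of initialization avoids it (Theorem 4.5).
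3. (Section 5) We give an attack on deep ReLU networks that solves one convex problem. It steers the second-layer representation of an input to that of another, and does not require the network to be locally linear.

## 2 Related Work

**Implicit Bias and Robustness.** Gradient flow on homogeneous networks approaches KKT points of a margin problem (Lyu and Li, 2020). The idea of deriving adversarial examples from these first-order conditions is due to Vardi et al. (2022) and Frei et al. (2023). They treat two layers and one output, allow biases, and assume less about the dimension than we do. Min and Vidal (2024) seek robustness by changing the activation. Sanyal et al. (2021) observed that finer labels can improve robustness. Mao et al. (2020) found the same for multi-task training and explained it under a model of the task gradients.

**Low-Rank Bias of Depth.** In shallow models with free features, the optimal class representations form a simplex (Fang et al., 2021; Ji et al., 2022). Theorem 4.3 rests on a quantitative ReLU version of this fact. Súkeník et al. (2024) showed that solutions of lower rank are better in deep models. Garrod and Keating (2024) and Garrod et al. (2026) developed this for cross-entropy, mainly with linear layers.

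We take from these works the idea that depth favors low-dimensional codes. That fact alone does not make a ReLU network vulnerable: Proposition 3.4 gives an optimally robust network whose second layer has only $O(\log k)$ neurons.

**Comparisons with Li et al. (2025).** Li et al. follow gradient descent for a finite time, with a fixed second layer, under binary labels and under full cluster labels. We study the solutions of training, with all layers trained. We cover arbitrary supervision at depth two and every label granularity at every fixed depth. To our knowledge, neither the law nor the failure of the remedy in deep networks has been proved before.

## 3 Problem Setup

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\sigma$ for the ReLU, and $v^\pm=\sigma(\pm v)$. The depth $D$ and the accuracy parameter $\varepsilon$ are fixed, and $k$ is sufficiently large. The notation $\tilde O$ hides powers of $\log k$. We set $\nu=\exp(-\log^2d)$.

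### 3.1 Data Distribution

**Definition 3.1 (Multi-Cluster Data).** Let $M=(\mu_1,\dots,\mu_k)\in\mathbb R^{d\times k}$ have orthonormal columns. An input is $x=\mu_j+\xi$, with $j$ uniform in $[k]$ and $\xi\sim\mathcal N(0,I_d/d)$. Its binary label is determined by a partition $[k]=J_+\cup J_-$, where $|J_\pm|\ge c_0k$ for a constant $c_0>0$.

This is the distribution of Li et al. divided by $\sqrt d$, so a radius $\delta$ here equals $\delta\sqrt d$ there.

An *$L$-class labeling*, for $2\le L\le k$, is a map $\tilde y:[k]\to[L]$ whose classes have $k/L$ clusters each and refine $J_\pm$. The case $L=k$ is full cluster supervision. The training inputs $x_1,\dots,x_n$ are i.i.d., with noise vectors $\xi_i$, and $I_j$ indexes those in cluster $j$.

**Assumption 3.2 (Dimension and Sample Size).** We have $d\ge k^{10}$ and $C_0k^7\le n\le\exp(\log^2d)$, where $C_0$ is a large absolute constant.

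These are the exponents used by Li et al. All results below hold on one event of probability $1-o(1)$ over the training inputs (Lemma A.1), simultaneously for all networks.

### 3.2 Neural Network Learner

**Network Architecture.** We consider
$$f(x)=f_\theta(x)=W_D\,\sigma(W_{D-1}\cdots\sigma(W_1x))\in\mathbb R^L,\qquad B(\theta)=\prod_{l=1}^D\|W_l\|_F,$$
with hidden widths $m_1,\dots,m_{D-1}$. As in the multi-class network of Li et al., there are no biases. Put $R=2\lceil16\log L\rceil$. We call the architecture *wide* if $m_1>k^2$ and all other hidden widths are at least $R$.

**Training Objective.** Given differentiable losses $\ell_i$ and weight decay $\lambda>0$, let
$$\mathcal L(\theta)=\frac1n\sum_i\ell_i(f(x_i)),\qquad \mathcal L_\lambda(\theta)=\mathcal L(\theta)+\frac\lambda2\sum_l\|W_l\|_F^2 .$$

For an $L$-class labeling, $\ell_i$ is the cross-entropy. The *margin* at a point is its correct logit minus its largest other logit. The normalized margin $\gamma(\theta)$ is the smallest training margin divided by $B(\theta)$, and $\gamma_*$ is its maximum over the architecture. Up to rescaling of layers, the maximizers are the minimum-norm networks with margin one.

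**Definition 3.3 (Stationary Point).** A backpropagation gradient may use any value in $[0,1]$ for each occurrence of $\sigma'(0)$. We call $\theta$ *stationary with multipliers* $r_1,\dots,r_n\in\mathbb R^L$ if $\theta$ is a convex combination of backpropagation gradients of $\sum_i\langle r_i,f_\theta(x_i)\rangle$. It is a *stationary point of $\mathcal L_\lambda$* if this holds with $r_i=-\nabla\ell_i(f(x_i))/(\lambda n)$.

This includes all Clarke stationary points of $\mathcal L_\lambda$. Under standard conditions it includes the limit points of stochastic gradient descent (Davis et al., 2020; Bolte and Pauwels, 2021). It also includes the KKT points approached without weight decay (Lyu and Li, 2020). Our proofs use only the definition.

**Clean Accuracy and Robust Accuracy.** $\mathrm{Acc}_{\rm robust}(\delta)$ is the probability that the prediction is correct on the whole $\ell_2$-ball of radius $\delta$ around a test input, and $\mathrm{Acc}_{\rm clean}=\mathrm{Acc}_{\rm robust}(0)$. An $L$-class network predicts its top class. For the binary task it predicts the side of the partition containing that class.

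**Robust Networks Exist.** Put $\kappa=60R^{(D-2)/2}$.

**Proposition 3.4.** *Let $D\ge3$. For every $L$-class labeling, each wide architecture contains a network with $B(\theta)\le\kappa\sqrt{kL}$, all training margins at least $1$, and $\mathrm{Acc}_{\rm robust}(1/4)\ge1-\nu$.*

## 4 Main Results

### 4.1 The Number of Outputs Governs Two-Layer Robustness

The first theorem makes no assumption on what the outputs represent. They may be classes, attributes, regression targets or embeddings, and the prediction may be any function of them.

**Theorem 4.1 (Law of Supervision).** *Let $D=2$ and $L\le k$, with any width. Let $\theta$ be stationary with multipliers $r_i$, and suppose that*
$$\text{(i) }\ \max_i\|r_i\|\le 2d^{1/5}/n\qquad\text{or}\qquad\text{(ii) }\ n\le d^{1/5}.$$
*Consider any task that assigns a label to each cluster, and let $p_{\max}$ be the probability of its most frequent label. For every measurable decoder $\psi$ on $\mathbb R^L$ and every $\varepsilon\in(0,1)$, the classifier $\psi\circ f_\theta$ satisfies*
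$$\mathrm{Acc}_{\rm robust}\Big(5\sqrt{L/(\varepsilon k)}\Big)\le p_{\max}+\varepsilon+\nu .$$

Thus, at this radius, no decoder does much better than a constant prediction.

**Remark 4.2 (Scope of the Law).** Condition (i) holds at every stationary point of $\mathcal L_\lambda$ when the losses are $2$-Lipschitz and $\lambda\ge d^{-1/5}$. Condition (ii) allows arbitrary multipliers. It therefore covers KKT points, and also losses that couple different examples, such as contrastive losses.

For example, the $\lceil\log_2k\rceil$ binary digits of the cluster index carry the same information as the cluster label. Used as targets, they give radius $O(\sqrt{\log k/k})$.

**Theorem 4.3 (The Law Is Tight).** *Let $D=2$ and $m_1\ge L$. For every $L$-class labeling, each network with $\gamma(\theta)=\gamma_*$ satisfies, on both the $L$-class task and the binary task,*
$$\mathrm{Acc}_{\rm robust}\big(\tfrac14\sqrt{L/k}\big)\ge1-\nu,\qquad \mathrm{Acc}_{\rm robust}\big(2\sqrt{L/k}\big)\le\nu .$$

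The cases $L=2$ and $L=k$ give the two radii found by Li et al.

### 4.2 Fine-Grained Supervision Fails from Depth Three On

Fix $D\ge3$ and an $L$-class labeling. The natural scale for weight decay is $\bar\lambda=\lambda(kL)^{1/D}$.

**Theorem 4.4 (Optimal Deep Networks Are Non-Robust).** *Let $\varepsilon\in(0,1/2)$. There are $c,C>0$, depending only on $D$ and $\varepsilon$, with the following property. In a wide architecture, let $\theta$ be either*

- *(a) a global minimizer of $\mathcal L_\lambda$, for any $0<\bar\lambda\le c/\log^4L$; or*
- *(b) any network with $\gamma(\theta)\ge(1-c/\log^{2D}L)\,\gamma_*$.*

*Then, on the $L$-class task,*
$$\mathrm{Acc}_{\rm clean}\ge1-\varepsilon,\qquad \mathrm{Acc}_{\rm robust}\Big(C\,\frac{\log^{D/2}L}{\sqrt k}\Big)\le\varepsilon .$$
*If the classes are assigned to $J_+$ and $J_-$ by independent fair coins, the expected binary robust accuracy at this radius is at most $\frac12+\varepsilon$.*

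With full cluster labels, the maximum-margin network thus has radius $\Theta(1)$ at depth two and $\tilde O(1/\sqrt k)$ at depth three.

The next theorem assumes neither optimality nor large width, and it covers every fixed partition.

**Theorem 4.5 (Stationary Deep Networks Are Non-Robust).** *Suppose that $K:=\max\{1,(\log L/\bar\lambda)^{D/2}\}\le k^{1/8}$, and put $\delta=10^5K^4/\sqrt k$. For any widths, every stationary point of $\mathcal L_\lambda$ has the following properties.*

1. *With probability at least $1-\nu$ over a test input $x$, for every training input $x_i$ there is $\rho$ with $\|\rho\|\le\delta$ and $\|f(x+\rho)-f(x_i)\|_\infty\le0.1$.*
2. *If $\mathcal L(\theta)<c_0/8$, then on both the $L$-class task and the binary task,*
$$\mathrm{Acc}_{\rm clean}\ge1-8\mathcal L(\theta)-\nu,\qquad \mathrm{Acc}_{\rm robust}(\delta)\le\nu .$$
*This also holds for the binary readout of Li et al., which compares the total softmax probabilities of the two sides.*

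**Remark 4.6 (The Range of Weight Decay).** Let the architecture be wide and $\bar\lambda\le c/\log^4L$. A rescaling of the robust network in Proposition 3.4 then has $\mathcal L_\lambda\le\sqrt{\bar\lambda}$, by (7) below. In particular, accurate stationary points exist.

Nevertheless, every stationary point with $\mathcal L<c_0/8$ has radius $o(1)$ throughout the polynomially long range
$$k^{-1/(4D)}\log L\ll\bar\lambda\le c/\log^4L .$$
At the upper end of this range, the radius is $\tilde O(1/\sqrt k)$.

## 5 Analysis of Trained Networks

The lemmas of this section are proved in Appendix A.2.

### 5.1 Deriving a Weight Decomposition from Stationarity

Write $\phi_{0,i}=x_i$ and $\phi_{l,i}=\sigma(W_l\phi_{l-1,i})$.

**Lemma 5.1 (Weight Decomposition).** *At a stationary point there are vectors $g_{l,i}$, with $g_{D,i}=r_i$, such that:*

- *(a) $W_l=\sum_ig_{l,i}\phi_{l-1,i}^\top$.*
- *(b) $g_{1,i}$ vanishes in each coordinate where $W_1x_i$ is negative.*
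- *(c) $\langle g_{l,i},W_l\phi_{l-1,i}\rangle=\langle r_i,f(x_i)\rangle$. Hence $\|W_l\|_F^2=\sum_i\langle r_i,f(x_i)\rangle$.*
- *(d) $\|g_{l,i}\|\le\|W_D^\top r_i\|\prod_{l<p<D}\|W_p\|$ for $l<D$.*

### 5.2 Two Key Techniques: Positivity and Convex Steering

**Key Technique 1: Positivity of the First Layer.** Put $\Delta=20\log d/\sqrt d$. Up to a small error, a first-layer neuron has nonnegative correlation with every center. This holds for any loss and any depth.

**Lemma 5.2 (Positivity).** *Let $w=\sum_i\alpha_ix_i$, where $\alpha_i=0$ whenever $\langle w,x_i\rangle<0$. Then all $\langle w,x_i\rangle$ and all $\langle w,\mu_j\rangle$ are at least $-2\Delta\|\alpha\|_1$.*

**Key Technique 2: Steering the Second Layer.** Positivity turns Lemma 5.1(a) into $W_2^\top\approx W_1V$, where $V=\sum_ix_ig_{2,i}^\top$. Along perturbations $Vu$, the second-layer pre-activation is then close to $W_2\sigma(W_1x+W_2^\top u)$. This is the gradient of a convex function of $u$, so it can be approximately inverted however many ReLUs change state.

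**Lemma 5.3 (Convex Steering).** *Let $V$ be any matrix with $\|W_1V-W_2^\top\|\le\zeta$. For all inputs $x,x'$ and all $t>0$, there is $\rho$ with $\|\rho\|\le\|V\|t$ and*
$$\big\|W_2\sigma(W_1(x+\rho))-W_2\sigma(W_1x')\big\|\le\frac{(\|W_1x\|+\|W_1x'\|)^2}{t}+\|W_2\|\,\zeta t .$$

### 5.3 Proof Sketch of the Main Theorems

**Step 1: Collisions at depth two.** By positivity, a two-layer network equals a linear map of rank at most $L$ on a shifted cone near the data. Most centers have a component of size only $O(\sqrt{L/k})$ in its row space. Two such centers can be moved, within the cone, to points with exactly the same output.

**Step 2: Depth makes short codes cheap.** At depth $D\ge3$, codes of length $O(\log L)$ fit the labels with $B=\tilde O(\sqrt{kL})$. Optimality, or stationarity under weight decay, transfers such a bound to the trained network.

**Step 3: Short codes are easy to steer.** If all layers have norm $\beta$, then $\|W_1x\|$ is typically of order $\beta/\sqrt k$, and a row of $W_D$ is typically of order $\beta/\sqrt L$. Lemma 5.3 then gives a logit error of about $B/(k\sqrt L\,t)$, which is small at $t=\tilde O(1/\sqrt k)$. The factor $1/\sqrt L$ needs an output layer above the steered layer. This is why the transition occurs at depth three.

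## 6 Connections with Other Explanations of Adversarial Examples

(1) **Feature Averaging.** Lemma 5.2 is a form of feature averaging that persists at every depth. The signs matter. Each first-layer neuron in Proposition 3.4 mixes many features with random signs, and that network is optimally robust.

(2) **Superposition.** Elhage et al. (2022) and Stevinson et al. (2026) connect vulnerability to storing many features in few dimensions. The latter also observe experimentally that weight decay can cause this without a narrow layer. Theorems 4.4 and 4.5 prove such an effect for trained ReLU networks.

(3) **The Law of Robustness.** Bubeck and Sellke (2021) show that smooth interpolation needs many parameters. Theorem 4.1 identifies a second resource, the number of outputs, which extra width cannot replace.

## 7 Conclusion

On multi-cluster data, $L$ supervised outputs improve two-layer robustness by at most a factor of order $\sqrt L$, and $L$ classes achieve this. From depth three on, optimal training keeps at most a polylogarithmic part of the gain.

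The deep results concern fully connected networks without biases, skip connections or normalization. They are asymptotic in $k$, so they do not conflict with the gains that Li et al. observed for ResNets with ten classes. They also leave open robust, suboptimal stationary points at very small weight decay. Indeed, in deep linear networks the simplex solution remains a local optimum (Garrod et al., 2026).

## Appendix A: Preliminary Properties

### A.1 Properties of the Training and Test Data

Put $\omega=4/(\sqrt{C_0}\,k^3)$. For large $k$ we have $\Delta\le k^{-4.5}$ and $\sqrt k\Delta\le\omega$.

**Lemma A.1.** *With probability $1-o(1)$, the following hold for all $j\in[k]$ and $i,i'\in[n]$.*

1. *$n/(2k)\le|I_j|\le2n/k$.*
2. *$\langle x_i,\mu_j\rangle$ is within $\Delta$ of $\mathbb 1(i\in I_j)$. Also, $\langle x_i,x_{i'}\rangle$ is within $\Delta$ of $\mathbb 1(i,i'\text{ share a cluster})+\mathbb 1(i=i')$.*
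3. *$\big\||I_j|^{-1}\sum_{i\in I_j}\xi_i\xi_i^\top\big\|\le\omega^2$.*

*Proof.* Part 1 is a Chernoff bound.

For fixed $v$, each of the bounds $|\langle v,\xi\rangle|\le3\|v\|\log d/\sqrt d$ and $|\|\xi\|^2-1|\le5\log d/\sqrt d$ fails with probability at most $2e^{-4\log^2d}$. Apply the first with $v$ a center or another noise vector. A union bound over $O(n^2)$ events gives part 2.

A standard Gaussian $d\times N$ matrix has norm at most $\sqrt N+2\sqrt d$, except with probability $e^{-d/2}$. So the norm in part 3 is at most $(d^{-1/2}+2|I_j|^{-1/2})^2\le\omega^2$. ∎

We work on this event from now on. It implies
$$\frac1{n^2}\sum_{i,i'}|\langle x_i,x_{i'}\rangle|\le\frac2k+\frac1n+\Delta\le\frac4k. \tag{1}$$

Given a network, let $P$ be the orthogonal projector onto the row space of $W_2W_1$. Call a test input $\mu_j+\xi$ *typical* if
$$\|\xi\|\le2,\qquad \max_i|\langle x_i,\xi\rangle|\le\Delta,\qquad \|Q\xi\|\le\Delta\|Q\|_F\ \text{ for }Q\in\{M^\top,W_1,P\}.$$
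By Gaussian concentration and a union bound, a test input is typical with probability at least $1-\nu$.

Define $\gamma^\circ(\theta)$ and $\gamma^\circ_*$ like $\gamma(\theta)$ and $\gamma_*$, with the centers in place of the training inputs.

**Lemma A.2 (From Samples to Centers).** *Let $B=B(\theta)>0$.*

1. *The average of $\|f(x_i)-f(\mu_j)\|$ over $i\in I_j$ is at most $B\omega$. If the rows of $W_1$ lie in the span of the centers, every term is at most $B\omega$.*
2. *A typical $x$ in cluster $j$ has $\|f(x)-f(\mu_j)\|\le B\Delta$.*
3. *We have $\gamma^\circ(\theta)\ge\gamma(\theta)-2\omega$. If $\gamma_*^\circ>0$, then $\gamma_*\ge\gamma_*^\circ-2\omega$.*

*Proof.* We have $\|f(x)-f(x')\|\le B\|W_1(x-x')\|/\|W_1\|_F$. Part 1 follows from Lemma A.1(3) and from $\|M^\top\xi_i\|\le\sqrt k\Delta$. Part 2 follows from typicality.

The first claim of part 3 follows from part 1. For the second, take a maximizer of $\gamma^\circ$ and project the rows of $W_1$ onto the span of the centers. This does not decrease $\gamma^\circ$, and part 1 then applies to every training input. ∎

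### A.2 Proofs for Section 5

*Proof of Lemma 5.1.* Fix diagonal matrices $\Gamma_{l,i}$ of admissible ReLU derivatives. Backpropagation sets $g_{D,i}=r_i$ and $g_{l,i}=\Gamma_{l,i}W_{l+1}^\top g_{l+1,i}$. The gradient in $W_l$ is $\sum_ig_{l,i}\phi_{l-1,i}^\top$.

Properties (b) and (d) are immediate. The first identity in (c) follows by induction from $\Gamma_{l,i}W_l\phi_{l-1,i}=\phi_{l,i}$. All three are preserved under convex combinations, and the combination in Definition 3.3 gives (a). Pairing (a) with $W_l$ gives the second identity in (c). ∎

*Proof of Lemma 5.2.* Put $e=\Delta\|\alpha\|_1$ and $s_j=\sum_{i\in I_j}\alpha_i$. By Lemma A.1, $\langle w,\mu_j\rangle$ is within $e$ of $s_j$. For $i\in I_j$, $\langle w,x_i\rangle$ is within $e$ of $s_j+\alpha_i$.

If $s_j<0$, some $i\in I_j$ has $\alpha_i<0$. Then $\langle w,x_i\rangle\ge0$, so $s_j\ge-\alpha_i-e\ge-e$. Thus $s_j\ge-e$ in all cases, and $\langle w,\mu_j\rangle\ge-2e$.

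If $i\in I_j$ and $\langle w,x_i\rangle<0$, then $\alpha_i=0$, so $\langle w,x_i\rangle\ge s_j-e\ge-2e$. ∎

*Proof of Lemma 5.3.* Put $h=W_1x$, $h'=\sigma(W_1x')$ and $H=\|W_1x\|+\|W_1x'\|$. We may assume $H>0$. Define the continuously differentiable convex function
$$\Phi(u)=\tfrac12\|\sigma(h+W_2^\top u)\|^2-\langle h',h+W_2^\top u\rangle+\tfrac12\|h'\|^2+\frac{H^2}{2t^2}\|u\|^2 .$$
Since $h'\ge0$, the first three terms sum to at least $\frac12\|\sigma(h+W_2^\top u)-h'\|^2\ge0$. Hence $\Phi$ has a minimizer $u$, and
$$\frac{H^2}{2t^2}\|u\|^2\le\Phi(u)\le\Phi(0)\le\tfrac12\|h-h'\|^2\le\tfrac12H^2 .$$
So $\|u\|\le t$. The equation $\nabla\Phi(u)=0$ reads
$$W_2\sigma(h+W_2^\top u)-W_2h'=-H^2u/t^2,$$
and the right side has norm at most $H^2/t$.

Take $\rho=Vu$. Then $\|W_1\rho-W_2^\top u\|\le\zeta t$, and the claim follows because $\sigma$ is $1$-Lipschitz. ∎

## Appendix B: Proofs for Section 4.1 (Two-Layer Networks)

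### B.1 Proof of Theorem 4.1

Put $\Lambda=2d^{1/5}$ and $\bar x=\frac1n\sum_ix_i$. By (1), $\|\bar x\|\le2/\sqrt k$.

**Step 1: The coefficients of a neuron are small.** Let $w$ be a row of $W_1$, and let $a$ be the matching column of $W_2$. Stationarity gives
$$w=\sum_i\alpha_ix_i,\qquad \alpha_i=\Gamma_i\langle a,r_i\rangle,\qquad a=\sum_ir_i\,\sigma(\langle w,x_i\rangle),$$
where $\Gamma_i\in[0,1]$ is an admissible derivative at $\langle w,x_i\rangle$. We claim that
$$\max_i|\alpha_i|\le\Lambda\|w\|/n. \tag{2}$$

Under (i), this follows from $\|w\|^2=\sum_i\langle a,r_i\rangle\sigma(\langle w,x_i\rangle)=\|a\|^2$.

Under (ii), Lemma A.1(2) shows that the Gram matrix of the inputs has least eigenvalue at least $1-n\Delta\ge1/4$. Hence $\|\alpha\|\le2\|w\|\le\Lambda\|w\|/n$.

**Step 2: The network is exactly linear on a shifted cone.** By (2),
$$\|w\|^2=\sum_i\alpha_i\sigma(\langle w,x_i\rangle)\le\frac{\Lambda\|w\|}n\sum_i\sigma(\langle w,x_i\rangle).$$
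Lemma 5.2 therefore gives $\langle w,\bar x\rangle\ge(\Lambda^{-1}-2\Delta\Lambda)\|w\|$.

Consider $z=\bar x+Mv+(I-P)\xi$, where $v\ge0$, $\|v\|_1\le3\sqrt k$, and $\xi$ is the noise of a typical input. We have
$$\langle w,Mv\rangle\ge-6\sqrt k\Delta\Lambda\|w\|,\qquad |\langle w,\xi\rangle|\le\Delta\Lambda\|w\|,\qquad \|P\xi\|\le\sqrt L\Delta .$$
Thus $\langle w,z\rangle\ge(\Lambda^{-1}-10\sqrt k\Delta\Lambda)\|w\|$. This is nonnegative because $\sqrt k\Delta\Lambda^2=O(d^{-1/20}\log d)$. It holds for every neuron, so
$$f(z)=W_2W_1z=W_2W_1\bar x+Zv,\qquad Z:=W_2W_1M. \tag{3}$$

**Step 3: Two clusters collide.** Let $\pi_j$ be the projection of $e_j\in\mathbb R^k$ onto the row space of $Z$. Then $Ze_j=Z\pi_j$, and $\sum_j\|\pi_j\|^2=\operatorname{rank}Z\le L$. Call $j$ *light* if $\|\pi_j\|^2\le L/(\varepsilon k)$. At most $\varepsilon k$ clusters are not light.

Let $j,j'$ be light, and let $x=\mu_j+\xi$ be typical. Put
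$$\rho=\bar x+M(\pi_j^-+\pi_{j'}^+)-P\xi .$$
Then $\|\rho\|\le2/\sqrt k+2\sqrt{L/(\varepsilon k)}+\sqrt L\Delta\le5\sqrt{L/(\varepsilon k)}$. Applying (3) with $v=e_j+\pi_j^-+\pi_{j'}^+$ gives
$$f(x+\rho)=W_2W_1\bar x+Z(\pi_j^++\pi_{j'}^+).$$

The right side is symmetric in $j,j'$ and does not depend on $\xi$. So any typical input of cluster $j$ and any typical input of cluster $j'$ can be moved to the same output. It follows that all robustly classified typical inputs in light clusters have the same label. The robust accuracy is therefore at most $p_{\max}+\varepsilon+\nu$. ∎

### B.2 Proof of Theorem 4.3

Put $N=k/L$ and $q=\sqrt{1-1/L}$. For each class $c$ define the unit vectors
$$a^c=\frac{e_c-\mathbf 1/L}q,\qquad w^c=\frac1{\sqrt N}\sum_{j:\tilde y(j)=c}\mu_j .$$
For unit vectors $a\in\mathbb R^L$ and $w\in\mathbb R^d$, let $\bar a$ be the mean of the entries of $a$, and put
$$\Psi(a,w)=\frac1{q\sqrt N}\sum_j(a_{\tilde y(j)}-\bar a)\,\sigma(\langle w,\mu_j\rangle).$$

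**Lemma B.1.** *We have $\Psi\le1$. If $\Psi(a,w)=1-t$, then some class $c$ satisfies $\|a-a^c\|+\|w-w^c\|\le40(\sqrt t+tL)$.*

*Proof.* Put $b=a-\bar a\mathbf 1$, $u_j=b^+_{\tilde y(j)}/(q\sqrt N)$ and $v=\sigma(M^\top w)$. Then $\Psi\le\langle u,v\rangle$, $\|v\|\le1$ and $\|u\|=\|b^+\|/q$. The entries of $b$ sum to zero, so
$$\|b^+\|\le\|b^+\|_1=\|b^-\|_1\le\sqrt{(L-1)(1-\|b^+\|^2)}. \tag{4}$$
Hence $\|b^+\|\le q$ and $\Psi\le1$.

The second claim is trivial if $tL>1/10$, so suppose $tL\le1/10$. We have $\|b^+\|\ge q(1-t)$, and (4) gives $\|b^+\|_1\le q(1+tL)$. The largest entry $b_c$ therefore satisfies
$$b_c\ge\|b^+\|^2/\|b^+\|_1\ge q(1-2tL).$$
The other positive entries sum to at most $3qtL$. Thus $(b_c/q)^2\ge1-2t-9t^2L^2$. Since $\langle a,a^c\rangle=b_c/q\in[0,1]$, we obtain
$$\|a-a^c\|^2\le4t+18t^2L^2 .$$

Next, $\langle u,v\rangle\ge1-t$ gives $\|u-v\|^2\le2t$ and $\|w-Mv\|^2=1-\|v\|^2\le2t$. Finally,
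$$\|Mu-w^c\|=\|b^+-(a^c)^+\|/q\le\sqrt2\,\|a-a^c\|.$$
The triangle inequality completes the proof. ∎

*Proof of Theorem 4.3.* The network $\sum_ca^c\sigma(\langle w^c,x\rangle)$ shows that $\gamma_*^\circ\ge1/S$, where $S=kq/\sqrt N\le k$. By Lemma A.2, $\gamma^\circ(\theta)\ge1/S-4\omega$. Rescale $\theta$ so that its smallest margin at a center is $1$. Then
$$B(\theta)\le(1+\eta)S,\qquad \eta:=32/(\sqrt{C_0}\,k^2).$$

Write $f=\sum_s\alpha_sa_s\sigma(\langle w_s,\cdot\rangle)$ with unit $a_s,w_s$ and $\alpha_s>0$. Cauchy–Schwarz gives $\sum_s\alpha_s\le B(\theta)$. Put $t_s=1-\Psi(a_s,w_s)\ge0$. Let $\tau_j\ge1$ be the mean of $f_{\tilde y(j)}(\mu_j)-f_c(\mu_j)$ over $c\ne\tilde y(j)$. Then
$$\sum_s\alpha_s(1-t_s)=\frac Sk\sum_j\tau_j .$$
Hence $\sum_s\alpha_st_s\le\eta S$, and $\tau_j\le1+\eta k$ for every $j$.

Replace each $(a_s,w_s)$ by the pair $(a^c,w^c)$ from Lemma B.1, and call the resulting network $f^\circ$. For $\|x\|\le5$, Cauchy–Schwarz gives
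$$\|f(x)-f^\circ(x)\|\le200\sum_s\alpha_s(\sqrt{t_s}+t_sL)\le200\big(k\sqrt{2\eta}+\eta k^2\big)\le0.01,$$
provided $C_0$ is large enough.

Up to a term common to all logits,
$$f^\circ_c(x)=A_c\,\sigma(\sqrt N\langle w^c,x\rangle)$$
for some $A_c\ge0$. Evaluating at $\mu_j$ gives $|A_{\tilde y(j)}-\tau_j|\le0.02$, so every $A_c$ lies in $[0.95,1.05]$.

For a typical $x$ in cluster $j$, we have $\sqrt N\langle w^c,x\rangle=\mathbb 1(c=\tilde y(j))+o(1)$. If $\|\rho\|\le1/(4\sqrt N)$, the margin at $x+\rho$ is at least
$$0.95\cdot0.74-1.05\cdot0.26-0.02>0 .$$
If instead $\rho=2w^c/\sqrt N$ with $c\ne\tilde y(j)$, then logit $c$ exceeds all others by at least $0.95\cdot1.99-1.05\cdot1.01-0.02>0$. Choosing $c$ on the opposite side of the partition proves the second claim. ∎

## Appendix C: Proofs for Section 4.2 (Deep Networks)

Throughout, $v_c$ denotes row $c$ of $W_D$.

### C.1 Proof of Proposition 3.4

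By Hoeffding's inequality and a union bound, there are $L$ binary strings of length $R/2$ with pairwise Hamming distances at least $R/8$. Append to each string its complement, and call the results $z^1,\dots,z^L\in\{0,1\}^R$. Each has weight $R/2$. For $c\ne c'$, the sets $\{s:z^c_s>z^{c'}_s\}$ and $\{s:z^c_s<z^{c'}_s\}$ have equal size, at least $R/8$.

We use the Gaussian Dvoretzky–Milman theorem for $\ell_1$ (Vershynin, 2018, Chapter 11). For a suitable $p=O(k)$, a $p\times k$ matrix $U$ with independent $\mathcal N(0,\pi/(2p))$ entries satisfies, with probability at least $0.9$,
$$0.99\|v\|\le p^{-1/2}\|Uv\|_1\le1.01\|v\|\qquad\text{for all }v .$$
By Markov's inequality we can choose such a $U$ with $\|U\|_F^2\le4k$.

For $s\in[R]$, let $Q_s$ be the diagonal matrix with entries $z_s^{\tilde y(j)}$, $j\in[k]$. Build the network as follows.

- The first layer has $R$ groups, and group $s$ consists of the rows of $\pm UQ_sM^\top$.
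- The second layer sums each group with weights $p^{-1/2}$. It computes $N_s(x)=p^{-1/2}\|UQ_sM^\top x\|_1$.
- The next $D-3$ layers are $I_R$.
- The last layer has rows $(20/R)z^c$.

Unused neurons have zero weights. Then
$$B^2\le8Rk\cdot2R\cdot R^{D-3}\cdot200L/R\le\kappa^2kL .$$

Suppose $\|M^\top x-e_j\|\le0.26$. Then $N_s(x)\ge0.7$ when $z_s^{\tilde y(j)}=1$, and $N_s(x)\le0.3$ otherwise. The margin is therefore at least $(20/R)(R/8)(0.4)=1$. This covers the centers, the training inputs, and the ball of radius $1/4$ around each typical input. ∎

In particular, in a wide architecture,
$$\gamma_*^\circ\ge1/(\kappa\sqrt{kL}). \tag{5}$$

### C.2 Proof of Theorem 4.5

Define $b$ by $b^D=K\sqrt{kL}$. Then $\log L/\lambda\le b^2$, $1/\lambda\le1.5b^2$ and $b^D\le Kk$. Writing $p$ for the softmax probabilities, the multipliers are
$$r_i=\frac{e_{\tilde y(j)}-p(x_i)}{\lambda n}\quad(i\in I_j),\qquad\text{so}\qquad \|r_i\|_1\le\frac{3b^2}n .$$

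**Step 1: Every layer has norm at most $b$.** The cross-entropy is convex, nonnegative, and equal to $\log L$ at zero. Hence
$$\langle r_i,f(x_i)\rangle\le\frac{\log L}{\lambda n}\le\frac{b^2}n .$$
Lemma 5.1(c) gives $\|W_l\|_F\le b$ for all $l$.

**Step 2: Every cluster has a short first-layer representation.** By Lemma 5.1(d), $\|g_{1,i}\|\le3b^{D+1}/n\le3Kkb/n$. Put $E=b/k^3$. Then $\|g_{1,i}\|\le E$ and $\Delta\sum_i\|g_{1,i}\|\le E$.

Let $s_j=\sum_{i\in I_j}g_{1,i}$. By Lemmas 5.1(a) and A.1(2), every training input and every typical input $x$ in cluster $j$ satisfies
$$\|W_1x-s_j\|\le2E. \tag{6}$$
Summing Lemma 5.1(c) over $I_j$ now gives
$$\frac{2b^2}k\ge\sum_{i\in I_j}\langle g_{1,i},W_1x_i\rangle\ge\|s_j\|^2-12KbE .$$
Hence $\|s_j\|^2\le3b^2/k$, and all these inputs satisfy $\|W_1x\|\le2b/\sqrt k$.

**Step 3: Every output row is short.** The entries of each $r_i$ sum to zero. By Lemma 5.1(a), the logits then sum to zero at every input. Thus $\sum_ce^{f_c}\ge L$, which implies $-p_cf_c\le1/(eL)$.

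Lemma 5.1(a) also gives $\|v_c\|^2=\sum_i(r_i)_cf_c(x_i)$. At most $2n/L$ examples have class $c$. For them, use $|(r_i)_c|\le1.5b^2/n$ and $|f_c(x_i)|\le2\|v_c\|b^{D-1}/\sqrt k$. For the others, use the bound on $-p_cf_c$. We obtain
$$\|v_c\|^2\le\frac{6Kb}{\sqrt L}\|v_c\|+\frac{b^2}L,\qquad\text{so}\qquad\|v_c\|\le\frac{7Kb}{\sqrt L}.$$

**Step 4: Steering.** Since $D\ge3$, Lemma 5.1(d) gives
$$\|g_{2,i}\|\le\max_c\|v_c\|\,\|r_i\|_1\,b^{D-3}\le21K^2\sqrt k/n .$$
Put $V=\sum_ix_ig_{2,i}^\top$. By (1), $\|V\|\le42K^2$.

Apply Lemma 5.2 to each row of $W_1$. Minkowski's inequality then gives $\|(W_1x_i)^-\|\le2E$. Since
$$W_1V-W_2^\top=-\sum_i(W_1x_i)^-g_{2,i}^\top,$$
we may take $\zeta=42K^2bk^{-5/2}$.

Logit $c$ is a $\|v_c\|b^{D-3}$-Lipschitz function of the second-layer pre-activation. For a typical $x$ and any training input $x_i$, Lemma 5.3 therefore gives $\rho$ with $\|\rho\|\le42K^2t$ and
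$$\|f(x+\rho)-f(x_i)\|_\infty\le7K^2\sqrt k\Big(\frac{16}{kt}+42K^2k^{-5/2}t\Big).$$
Take $t=2000K^2/\sqrt k$. The error is at most $0.056+O(K^6k^{-5/2})\le0.1$, and $\|\rho\|\le\delta$. This proves part 1.

**Step 5: Accuracies.** Call a cluster *fitted* if one of its training inputs gives the correct class probability at least $3/4$. Every other cluster contributes at least $1/(8k)$ to $\mathcal L$. So at most $8k\mathcal L$ clusters are not fitted.

Changing the logits by at most $0.1$ keeps such a probability above $1/2$. A class with probability above $1/2$ determines the prediction under each of the readouts.

By (6), the outputs at training and typical inputs of one cluster differ by at most $4Eb^{D-1}=o(1)$. This gives the bound on clean accuracy.

If $\mathcal L<c_0/8$, both $J_+$ and $J_-$ contain a fitted cluster. By part 1, every typical input can then be moved to a class on the opposite side. ∎

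### C.3 Proof of Theorem 4.4

In this subsection put
$$K_1=2\kappa\log L,\qquad K_2=5\cdot2^{D/2}K_1,\qquad \eta=\Big(\frac{\varepsilon^2}{15000K_2^2}\Big)^2 .$$
Then $K_2=O(\log^{D/2}L)$. We take $c$ small enough that $c/\log^{2D}L\le\eta$.

We use the convex description of two consecutive layers (Bach, 2017). Consider a network whose layers all have Frobenius norm $\beta>0$, and put $Z=W_2\sigma(W_1M)$. Let
$$\mathcal C=\operatorname{conv}\{av^\top:\ a\in\operatorname{col}(Z),\ v\in\mathbb R^k_{\ge0},\ \|a\|\le1,\ \|v\|\le1\}.$$
Call the network *compressible* if $Z\in(1-3\eta)\beta^2\mathcal C$.

**Lemma C.1.** *If $m_1>k^2$, the first two layers of a compressible network can be replaced without changing its outputs at the centers. The new layers have squared norms at most $(1-3\eta)\beta^2$, and the new first-layer rows lie in the span of the centers. Consequently, a network with $\gamma^\circ(\theta)\ge(1-2\eta)\gamma_*^\circ>0$ is not compressible.*

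*Proof.* Put $S=(1-3\eta)\beta^2$. The set $\mathcal C$ has dimension at most $k^2$. By Carathéodory's theorem, $Z=S\sum_s\pi_sa_sv_s^\top$ for a convex combination of at most $k^2+1$ generators. Use the incoming weights $\sqrt{S\pi_s}\,Mv_s$ and the outgoing weights $\sqrt{S\pi_s}\,a_s$.

This multiplies a positive $\gamma^\circ$ by at least $1/(1-3\eta)$, which proves the last claim. ∎

**Lemma C.2.** *Suppose that the network is not compressible, and that at least $3k/4$ centers have margin at least $\beta^D/(K_2\sqrt{kL})$. Then its $L$-class robust accuracy at radius $400K_2\varepsilon^{-3/2}/\sqrt k$ is at most $\varepsilon$.*

*Proof.* The hypotheses are invariant under a common rescaling of the layers, so assume $\beta^D=K_2\sqrt{kL}$.

Separate $Z$ from the compact convex set $(1-3\eta)\beta^2\mathcal C$, within the space of matrices whose columns lie in $\operatorname{col}(Z)$. After normalization, this gives a matrix $G$ with
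$$\|Gv\|\le\|v\|\ \text{ for all }v\ge0,\qquad \langle G,Z\rangle\ge(1-3\eta)\beta^2 .$$
Splitting a vector into its positive and negative parts shows that $\|G\|\le\sqrt2$.

Put $H=W_1M$. The rows of $H^+$ are nonnegative, so
$$\|G(H^+)^\top\|_F\le\|H^+\|_F\le\beta,\qquad \langle W_2,G(H^+)^\top\rangle=\langle G,Z\rangle\ge(1-3\eta)\beta^2 .$$
These bounds give $\|W_2-G(H^+)^\top\|_F^2\le6\eta\beta^2$. They also give $\|H^+\|_F\ge(1-3\eta)\beta$, and hence $\|H^-\|_F^2\le6\eta\beta^2$. With $V=MG^\top$ we obtain
$$\|V\|\le\sqrt2,\qquad \|W_1V-W_2^\top\|\le(1+\sqrt2)\sqrt{6\eta}\,\beta\le6\sqrt\eta\,\beta .$$

Call cluster $j$ *light* if
$$\|W_1\mu_j\|\le2\beta/\sqrt{\varepsilon k}\qquad\text{and}\qquad\|v_{\tilde y(j)}\|\le2\beta/\sqrt{\varepsilon L}.$$
By Markov's inequality, at most $\varepsilon k/2<k/4$ clusters are not light. So more than $k/2$ clusters are light and have margin at least $1$ at their center. These clusters cannot all lie in one class.

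Let $x$ be typical in a light cluster $j$. Choose a light cluster $j'$ in another class whose center has margin at least $1$. Then $\|W_1x\|+\|W_1\mu_{j'}\|\le5\beta/\sqrt{\varepsilon k}$.

Apply Lemma 5.3 with $x'=\mu_{j'}$ and $t=250K_2\varepsilon^{-3/2}/\sqrt k$. The logits $\tilde y(j)$ and $\tilde y(j')$ at $x+\rho$ each differ from their values at $\mu_{j'}$ by at most
$$\frac{2\beta^{D-2}}{\sqrt{\varepsilon L}}\Big(\frac{25\beta^2}{\varepsilon kt}+6\sqrt\eta\,\beta^2t\Big)=\frac15+\frac15 .$$
Thus $f_{\tilde y(j')}(x+\rho)>f_{\tilde y(j)}(x+\rho)$, with $\|\rho\|\le\sqrt2\,t$. The robust accuracy is at most $\varepsilon/2+\nu\le\varepsilon$. ∎

*Proof of Theorem 4.4.* In each case we prove the bound on clean accuracy and verify the hypotheses of Lemma C.2.

**Case (b).** Rescale the layers to have equal norms. By (5), $4\omega\le\eta\gamma_*^\circ$ for large $k$. Lemma A.2 then gives
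$$\gamma^\circ(\theta)\ge(1-\eta)\gamma_*^\circ-4\omega\ge(1-2\eta)\gamma_*^\circ\ge\frac1{K_2\sqrt{kL}}.$$
So every center has the required margin, and the network is not compressible by Lemma C.1. Since $\gamma^\circ(\theta)>2\Delta$, all typical inputs are classified correctly.

**Case (a): norm and margins.** Put $T=\log(1/\bar\lambda)$, which is large when $c$ is small. Multiply the network of Proposition 3.4 by $T+\log L\le2T\log L$, and equalize its layer norms. Its training loss is at most $\bar\lambda$, and its norm product is at most $K_1T\sqrt{kL}$. Hence
$$\min\mathcal L_\lambda\le\bar\lambda+\tfrac D2\bar\lambda(K_1T)^{2/D}\le D\bar\lambda(K_1T)^{2/D}\le\sqrt{\bar\lambda}. \tag{7}$$
The last step uses $K_1^{2/D}=O(\log L)$ and $\bar\lambda\le c/\log^4L$.

By the AM–GM inequality, the layers of the minimizer $\theta$ have a common norm $\beta$. By (7),
$$B=\beta^D\le2^{D/2}K_1T\sqrt{kL},\qquad\text{so}\qquad B\omega=O(K_1T/k^2). \tag{8}$$

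Let $\bar f_j$ be the mean of $f(x_i)$ over $I_j$, and let $\bar\ell_j$ be the cross-entropy of $\bar f_j$. Lemma A.2 and Jensen's inequality give
$$\|\bar f_j-f(\mu_j)\|\le B\omega,\qquad \sum_j\frac{|I_j|}n\bar\ell_j\le\mathcal L(\theta)\le e^{-T/2}. \tag{9}$$

A logit vector with cross-entropy $\ell\le1$ has margin at least $\log(1/(2\ell))$. By (9), all but $2ke^{-T/4}\le\varepsilon k/2$ clusters have $\bar\ell_j\le e^{-T/4}$. Their centers have margin at least
$$T/4-1-2B\omega\ge T/5\ge B/(K_2\sqrt{kL}).$$
This is the margin hypothesis of Lemma C.2. Since $B\Delta=o(T)$, it also gives $\mathrm{Acc}_{\rm clean}\ge1-\varepsilon$. A margin at a center is at most $2B$, so $\beta\ge1$.

It remains to show that $\theta$ is not compressible.

**Case (a) with $T\le\sqrt k$.** Suppose that $\theta$ is compressible, and let $\theta'$ be the network from Lemma C.1. By Lemma A.2 and (9), its output at each $x_i$, $i\in I_j$, is within $2B\omega$ of $\bar f_j$.

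Changing the logits by at most $s$ multiplies the cross-entropy by at most $e^{2s}$. So $\mathcal L(\theta')\le e^{4B\omega}\mathcal L(\theta)$. By (7) and (8), the loss increases by at most
$$O(\bar\lambda K_1^2T^2/k^2)=O(\bar\lambda K_1^2/k).$$
The penalty decreases by at least $3\eta\lambda\beta^2\ge3\eta\bar\lambda k^{-2/3}$. Since $K_1$ and $1/\eta$ are at most polylogarithmic in $k$, the decrease is larger. This contradicts the minimality of $\theta$.

**Case (a) with $T>\sqrt k$.** By (9), $\bar\ell_j\le2k\mathcal L(\theta)\le1$ for every $j$. The smallest margin at a center, $\tau=B\gamma^\circ(\theta)$, therefore satisfies
$$\tau\ge\log(1/\mathcal L(\theta))-\log(4k)-2B\omega\ge T/3 .$$
Comparing $\theta$ with a maximum-margin network whose layers all have norm $\beta$ gives $\mathcal L(\theta)\le Le^{-B\gamma_*}$. With Lemma A.2,
$$\tau\ge B\gamma_*^\circ-\log(4kL)-4B\omega .$$
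By (8) and $T>\sqrt k$, the two subtracted terms total at most $\eta T/3\le\eta\tau$. Hence $\gamma^\circ(\theta)\ge\gamma_*^\circ/(1+\eta)$, and Lemma C.1 shows that $\theta$ is not compressible.

Lemma C.2 now gives the bound on robust accuracy in all cases.

**The binary task.** On a set of test inputs of probability at least $1-\varepsilon$, the attack makes the network predict a wrong class. Neither the network nor the attack depends on the coins, so that class lies on the opposite side with probability $1/2$. The expected binary robust accuracy is therefore at most $\frac12+\varepsilon$. ∎
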